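# Recovering synaptic weight distributions from the firing time statistics of integrate-and-fire neurons driven by shot noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact shot noise theories compute the firing statistics of a neuron from the distribution of its synaptic weights. We address the inverse problem, with no parametric assumption on the weights. We consider integrate-and-fire neurons, including the leaky and exponential models, subject to white noise and to Poissonian instantaneous post-synaptic potentials. The excitatory potentials are smaller than the reset-threshold distance. For a known neuron model, one interspike interval distribution determines the whole input if the weights are purely inhibitory, or if they are discrete and of either sign. For arbitrary excitatory and inhibitory distributions with given bounds on rate and amplitudes, the interval distributions at finitely many DC currents suffice. When the other parameters are known, $n$ intervals at each current give these distributions with error $O(1/\log n)$ in a Wasserstein-type distance. For the leaky neuron this rate is optimal. Without white noise, we prove uniqueness for a known leaky neuron with arbitrary inhibition, driven either by a supra-threshold current or by exponentially distributed excitation of known mean.

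## Introduction

Synaptic weights in the brain are broadly distributed, and the shape of their distribution is thought to carry information on learning and on network function [1,2]. Weights are measured with intracellular recordings, whereas most recordings *in vivo* provide only spike times. Within the diffusion approximation, spike times cannot reveal the shape of the distribution, because only the mean and variance of the input enter the model.

The situation changes when post-synaptic potentials (PSPs) have finite amplitude, as in Stein's model [3]. The firing statistics of the leaky integrate-and-fire (LIF) neuron are known exactly for exponentially distributed weights [4,5]. Olmi, Angulo-Garcia, Imparato and Torcini [6] extended the solution to general inhibitory distributions and found that their shape affects the firing. They also found that uniform and truncated Gaussian weights give almost the same rate and coefficient of variation. This raises two questions. Do the interspike intervals (ISIs) determine the weight distributions? If they do, how many spikes are needed?

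The earlier work known to us on recovering neuronal input from ISIs is parametric. It fits a few parameters of Stein's model or of its diffusion limit [7,8], or shows that the rate and the coefficient of variation fix the mean and intensity of a white noise input [9]. Nonparametric results exist for neighbouring problems. For a perfect integrator with inhibitory jumps, the first passage law determines the process by a classical inversion of Laplace exponents (see [10]). For diffusions without jumps, passage times give information on the coefficients [11,12]. Closest in method are the theorems of Yurko and Buterin [13,14], who recover a one-sided convolution term in a Sturm–Liouville operator on a finite interval from its spectrum. These results do not cover the present problem. A leak removes the independence of the increments, and PSPs of both signs remove the Volterra structure.

In this paper we answer both questions. For a known neuron with white background noise, and with excitatory PSPs smaller than the reset-threshold distance, one ISI law identifies purely inhibitory weights and discrete weights of both signs (Theorem 1). On classes with bounded rate and amplitudes, finitely many laws identify arbitrary weights (Theorem 2). The estimation error on these classes decays as $1/\log n$, and this is optimal for the LIF neuron (Theorem 3). None of these results needs a formula for the firing statistics. Theorem 4 treats the LIF neuron without white noise, including the two regimes solved in [6].

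## Models and Methods

### Model and notation

The membrane potential obeys

$$dv=[F(v)+\mu]\,dt+\sigma\,dW_t+\sum_k a_k\,\delta(t-t_k)\,dt, \tag{1}$$

where $W$ is a Brownian motion. When $v$ reaches or exceeds $v_{th}$, the neuron fires and $v$ is reset to $v_{re}<v_{th}$. The pairs $(t_k,a_k)$ form an independent Poisson process of intensity $dt\,\nu(da)$. The *weight measure* $\nu=R_eA_e+R_iA_i$ collects the excitatory and inhibitory rates $R_e,R_i$ and amplitude distributions $A_e,A_i$. Its mass is the total rate $R$.

We call $(F,v_{th},v_{re})$ the *neuron* and $(\mu,\sigma,\nu)$ the *input*. The ISIs are independent copies of the first passage time $T$, which may be infinite with positive probability. Except in Theorem 4 we assume:

* **(H1)** $F$ is $C^1$ with bounded derivative on $(-\infty,v_{th}]$.
* **(H2)** $\sigma>0$, and $\nu$ is a finite measure on $(-\infty,\,v_{th}-v_{re})\setminus\{0\}$.

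Assumption (H1) covers the LIF neuron, $F(v)=-v/\tau$, and the exponential model [15] with a finite cutoff $v_{th}$.

Define the signed tail $\bar\nu(a)=\nu((a,\infty))$ for $a>0$ and $\bar\nu(a)=-\nu((-\infty,a])$ for $a<0$. Fubini's theorem gives

$$\int[f(a)-f(0)]\,\nu(da)=\int f'(a)\,\bar\nu(a)\,da. \tag{2}$$

We compare weight measures by $\rho(\nu_1,\nu_2)=\|\bar\nu_1-\bar\nu_2\|_{L^1}$. For equal total rates $R$, this is $R$ times the Wasserstein distance between the amplitude distributions.

In the proofs, voltages, amplitudes and currents are measured in units of $\sigma$. Put $Y=(v_{th}-v)/\sigma$ and

$$d=\frac{v_{th}-v_{re}}{\sigma},\quad b(y)=\frac{F(v_{th}-\sigma y)+\mu}{\sigma},\quad B(y)=\int_0^y b,\quad q=b^2-b'.$$

Then $Y$ starts at $d$, fires on entering $(-\infty,0]$, and has generator

$$\mathcal Lf=\tfrac12f''-bf'+Jf,\qquad Jf=\int(\tau_af-f)\,\nu(da),\qquad \tau_af(y)=f(y-a).$$

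Let $u(y)=E_ye^{-\lambda T}$, with $u=1$ for $y\le0$. Fix $\beta$ such that $|b(y)|\le\beta(1+y)$ and $|b'|\le\beta$. Write $y_+=\max(y,0)$. Constants denoted by $C$ depend on $\nu$ only through a bound on $R$ and, where one is assumed, a bound on its support.

### A measure encoded by the firing times

We first show that the ISI law determines a signed measure $U(d)$ on $[0,\infty)$. It is a local inverse Laplace transform of $u(d)$ in the variable $z=\sqrt{2\lambda}$. This follows the idea of Simon's representation of the Weyl function [16].

Let $\mathcal F$ be the space of measurable families $f=(f(y))_{y\in\mathbb R}$ of locally finite signed measures on $[0,\infty)$ for which all the seminorms

$$|f|_{X,\kappa}=\sup_y\,e^{\kappa y_+}\,|f(y)|([0,X]),\qquad X,\kappa>0,$$

are finite. Let $Sf(y)$ be the measure with density $x\mapsto f(y)([0,x])$. For $y>0$ set

$$Pf(y)=\int_0^\infty e^{B(y)-B(y')}\,\big(\delta_{|y-y'|}-\delta_{y+y'}\big)*f(y')\,dy'. \tag{3}$$

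For $y\le0$ set $Pf(y)=bf(y)=qf(y)=0$.

The operators $S$, $P$, $J$ and multiplication by $b$ or $q$ are continuous on $\mathcal F$. So is $\tau_a$, uniformly in $a<d$. For $P$, note that only $|y-y'|\le X$ contributes on $[0,X]$, and there the exponential is at most $e^{\beta X(1+X+y)}$. The operator $S$ commutes with all the others. Put

$$K=SP\,(J-q/2).$$

**Lemma 1.** *The series $(1-K)^{-1}=\sum_mK^m$ defines a continuous operator on $\mathcal F$, with bounds that depend on $\nu$ only through a bound on $R$.*

*Proof.* Fix $X$ and define

$$\|f\|=\sup_y\int_{[0,X]}\omega(x,y)\,|f(y)|(dx),\qquad \omega(x,y)=e^{\gamma(X-x)y_+-\gamma'x}.$$

If $y,y'\ge0$, $|y-y'|\le s$ and $x+s\le X$, then

$$e^{B(y)-B(y')}\,\omega(x+s,y)\le e^{-\alpha(y)s}\,\omega(x,y'),$$

where $\alpha(y)=\gamma'-\gamma X-\beta(1+X)+(\gamma-\beta)y$. We shall choose $\gamma,\gamma'$ so that $\alpha>0$.

The integration in (3) therefore contributes a factor at most $2/\alpha(y)$. The operator $S$ contributes at most $1/(\gamma'+\gamma y)\le1/\alpha(y)$. Since $a<d$, we have $\|J\|\le2Re^{\gamma Xd}$. Finally $|q(y')|/2\le C_\beta(1+X+y)^2$ on the range of integration. Hence

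$$\|K\|\le\sup_{y\ge0}\frac{2\,[\,2Re^{\gamma Xd}+C_\beta(1+X+y)^2\,]}{\alpha(y)^2}.$$

This is at most $1/2$ if we take any sufficiently large $\gamma$ and then a sufficiently large $\gamma'$. The inequalities $e^{-\gamma'X}|f|_{X-1,\gamma}\le\|f\|\le|f|_{X,\gamma X}$ complete the proof. ∎

Now define

$$U^0(y)=e^{B(y_+)}\delta_{y_+},\qquad U=(1-K)^{-1}U^0,\qquad H=(J-q/2)U,$$

so that

$$U=U^0+SPH. \tag{4}$$

**Lemma 2.** *For every $X>0$ there is $C$ such that, for $z\ge1$ and $\lambda=z^2/2$,*

$$\Big|u(d)-\int_{[0,X]}e^{-zx}\,U(d)(dx)\Big|\le Ce^{-zX}.$$

*Proof.* Let $\varphi(x)=\chi(x)e^{-zx}$, where $\chi$ is smooth, equals $1$ on $[0,X]$ and vanishes beyond $X+1$. Put $\Phi(x)=\int_x^\infty\varphi$ and $\tilde u(y)=\langle U(y),\varphi\rangle$. Then $\tilde u$ is bounded and equals $1$ for $y\le0$. For $y>0$, equation (4) reads

$$e^{-B(y)}\tilde u(y)=\varphi(y)+\int_0^\infty\! dy'\,e^{-B(y')}\!\int H(y')(dx)\,\big[\Phi(x+|y-y'|)-\Phi(x+y+y')\big]. \tag{5}$$

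Thus $\tilde u$ is continuous on $\mathbb R$. Differentiating twice on $y>0$ gives

$$(e^{-B}\tilde u)''=e^{-B}\big[\langle U,\varphi''\rangle-2(J-q/2)\tilde u\big],$$

where the last term comes from the corner of $|y-y'|$. The right side is continuous, so $\tilde u\in C^2[0,\infty)$.

Since $e^B(e^{-B}\tilde u)''=\tilde u''-2b\tilde u'+q\tilde u$, we obtain $\mathcal L\tilde u=\frac12\langle U,\varphi''\rangle$. The function $\varphi''-z^2\varphi$ is supported in $[X,X+1]$ and bounded by $Cze^{-zX}$. Hence $|\mathcal L\tilde u-\lambda\tilde u|\le Cze^{-zX}$ for all $y>0$. Dynkin's formula gives $|\tilde u-u|\le Cze^{-zX}/\lambda$. Discarding the part of $\tilde u(d)$ that comes from $(X,X+1]$ costs at most $Ce^{-zX}$. ∎

The next lemma inverts such a representation quantitatively. We read $1/\log(e/\delta)$ as $0$ when $\delta=0$.

**Lemma 3.** *For every $X_0>0$ there is $X>X_0$ with the following property. Let $m$ be a signed measure on $[0,X]$ of total variation at most $M$, let $0\le\delta\le1$, and suppose*

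$$\Big|\int e^{-jx}\,m(dx)\Big|\le j\,(\delta+Me^{-jX}),\qquad j=1,2,\dots$$

*Then $|\int\psi\,dm|\le C/\log(e/\delta)$ for every $1$-Lipschitz $\psi$ vanishing on $[X_0,\infty)$. The constant depends only on $X_0$ and $M$.*

*Proof.* Put $t_0=e^{-X_0}$ and $f(t)=\psi(-\log t)$. This function is Lipschitz on $[0,1]$ and vanishes on $[0,t_0]$. Jackson's theorem gives a polynomial $p$ of degree $k$ with $|f-p|\le C/k$.

Let $L=\lceil2/t_0\rceil$, and let $\pi_k(t)$ be the probability that a binomial variable with parameters $(Lk,t)$ is at least $k$. This polynomial is divisible by $t^k$. Chebyshev's inequality gives $1-\pi_k\le2/k$ on $[t_0,1]$. Therefore

$$|f-p\pi_k|\le C/k\ \text{ on }[0,1],\qquad p\pi_k=\sum_{j=k}^{(L+1)k}c_jt^j.$$

The coefficients of a polynomial bounded on $[0,1]$ grow at most exponentially with its degree, by Bernstein's growth inequality and Cauchy's estimate. So $\sum_jj|c_j|\le C_0^k$, with $C_0\ge2$ depending only on $X_0$. Take $X=X_0+\log(2C_0)$. Then

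$$\Big|\int\psi\,dm\Big|\le CM/k+C_0^k\,\delta+M2^{-k}.$$

Choose $k=\lceil\log(e/\delta)/(2\log C_0)\rceil$, or let $k\to\infty$ if $\delta=0$. ∎

The Kolmogorov distance between two ISI laws is $\sup_t|P(T_1\le t)-P(T_2\le t)|$. It bounds $|u_1(d)-u_2(d)|$ for every $\lambda>0$.

**Corollary 4.** *(i) Two models with the same ISI law have the same measure $U(d)$, even if their $b$, $d$ and $\nu$ are allowed to differ.*

*(ii) Suppose two models share $b$ and $d$, and their ISI laws are at Kolmogorov distance at most $\delta\le1$. Then $U_1(d)-U_2(d)$ has a density $D$, and for every $X_0$*

$$\|D\|_{L^1(0,X_0)}\le C/\log(e/\delta). \tag{6}$$

*Proof.* Part (i) follows from Lemmas 2 and 3 with $\delta=0$.

For (ii), equation (4) gives $D(x)=m([0,x])$ with $m=P(H_1-H_2)(d)$. Moreover

$$\int_{[0,X]}e^{-jx}\,dm=j\int_0^Xe^{-jx}D(x)\,dx+e^{-jX}D(X).$$

By Lemma 2, the restriction of $m$ to $[0,X]$ satisfies the hypothesis of Lemma 3. Take $\psi(x)=\int_{\min(x,X_0)}^{X_0}\operatorname{sgn}D$, for which $\int\psi\,dm=\int_0^{X_0}|D|$. ∎

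### Comparison of two weight measures

A PSP of amplitude $a$ leaves its leading trace in $U(d)$ at the point $x=d-a$. The strength of this trace is

$$w(a)=\int_{a_+}^d e^{B(d)-B(y)+B(y-a)}\,dy,\qquad a<d,$$

which is positive and locally Lipschitz.

**Lemma 5.** *Let two models share $b$ and $d$, and put $\bar\eta=\bar\nu_1-\bar\nu_2$. For almost every $x>0$,*

$$D(x)=w(d-x)\,\bar\eta(d-x)+\int_{-\infty}^d k(x,a)\,\bar\eta(a)\,da. \tag{7}$$

*On each interval $[0,X]$, the supremum and the total variation of $k(\cdot,a)$ are bounded by a constant $C$ independent of $a$. If both inputs are purely inhibitory, then $U_1(d)$ and $U_2(d)$ vanish on $[0,d)$, and for every $A>0$*

$$\|\bar\eta\|_{L^1(-A,0)}\le C\,\|D\|_{L^1(d,\,d+A)}. \tag{8}$$

*Proof.* Let $P'$ be the operator (3) with $\delta_{|y-y'|}$ multiplied by $\operatorname{sgn}(y-y')$. Tested against a smooth function as in (5), the map $y\mapsto SU_1(y)$ is continuous and piecewise $C^1$. Differentiating it gives

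$$V:=-\partial_y(SU_1)=V^0+S\,(P'H_1-bU_1),\qquad V^0(y)=\mathbf 1_{y>0}\,e^{B(y)}\delta_y.$$

By (2), $S(J_1-J_2)U_1=\int\bar\eta(a)\,\tau_aV\,da$ on $y>0$. The integral converges because there $\tau_aV$ decays exponentially as $a\to-\infty$. Subtracting the two equations (4) yields

$$U_1-U_2=\int\bar\eta(a)\,\Psi_a\,da,\qquad \Psi_a=(1-K_2)^{-1}P\tau_aV.$$

Since $\Psi_a=P\tau_aV+K_2\Psi_a$, we have

$$\Psi_a=P\tau_aV^0+S\big[P\tau_a(P'H_1-bU_1)+P(J_2-q/2)\Psi_a\big].$$

By Lemma 1 the bracket is bounded in $\mathcal F$, uniformly in $a<d$. After $S$ is applied, it has a density with the stated bounds. The first term at $y=d$ is

$$\int_{a_+}^\infty e^{B(d)-B(y)+B(y-a)}\big(\delta_{|d-y|+y-a}-\delta_{d+2y-a}\big)\,dy.$$

For $a_+<y<d$ the first point mass stays at $d-a$, which gives $w(a)\delta_{d-a}$. In the two remaining pieces the point mass moves with slope $2$. Each piece gives a $C^1$ density on a half-line, with uniform bounds on $[0,X]$. This proves (7).

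Now let both inputs be inhibitory. Say that $f$ has *delay* $c$ if $f(y)$ is supported in $[y+c,\infty)$ for all $y>0$. The operators $S,P,P',J_1,J_2,b,q$ preserve delay, and for $a<0$ the shift $\tau_a$ increases it by $|a|$. Thus $U_1,U_2,V$ have delay $0$, and $\Psi_a$ has delay $|a|$. Hence $k(x,a)=0$ for $x<d+|a|$. For $0<t<A$, equation (7) gives

$$w(-t)\,|\bar\eta(-t)|\le|D(d+t)|+C\int_0^t|\bar\eta(-t')|\,dt'.$$

Gronwall's inequality gives (8). ∎

### Dependence on an injected current

An additional DC current $I$ replaces $b$ by $b+I$. In this subsection $b$, $B$ and $\beta$ refer to $I=0$. Let

$$Gf(y)=E_y\int_0^Te^{-\lambda t}f(Y_t)\,dt,$$

with $Gf=0$ for $y\le0$. For two weight measures of mass at most $R$, put $h(a)=(G_2\tau_au_1)(d)$.

**Lemma 6.** *Let $\lambda>2R+\beta+1$.*

*(i) The quantities $u(d)$ and $h(a)$ extend analytically in $I$ to the strip $|\operatorname{Im}I|<1$, with bounds uniform in $a$ and $I$.*

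*(ii) Fix $s>0$, set $\lambda=sI$ and let $I\to+\infty$. Then*

$$\frac Is\big(e^{sd}u(d)-1\big)\longrightarrow\frac{sd}2+B(d)+\int_{-\infty}^d(d-a_+)\,e^{sa}\,\bar\nu(a)\,da. \tag{9}$$

*Also $Ih(a)$ converges boundedly to a function $h_\infty(a)$ with $h_\infty'(a)=s(d-a_+)e^{-s(d-a)}$ for $a<d$.*

*(iii) Fix a real $I$, and let $\nu_1,\nu_2$ be supported in a fixed compact interval that contains $0$. On this interval $h$ is Lipschitz, uniformly in $\nu_1,\nu_2$. Each value $h(a)$ is continuous under weak convergence of $(\nu_1,\nu_2)$, and*

$$u_1(d)-u_2(d)=\int h'(a)\,\bar\eta(a)\,da. \tag{10}$$

*Proof.* (i) Let $G^0$ and $u^0$ correspond to $\nu=0$. Conditioning on the first jump and using the resolvent identity gives $u=u^0+G^0Ju$ and $G=G^0+G^0JG$. Hence

$$u=\sum_m(G^0J)^mu^0,\qquad G=\sum_m(G^0J)^mG^0. \tag{11}$$

By Girsanov's theorem, the current inserts a factor $e^{-IW_t-I^2t/2}$ in the expectations defining $G^0$ and $u^0$. Here $W$ is the Brownian motion driving $Y$. For complex $I$, the modulus of this factor is the Girsanov density for $\operatorname{Re}I$ times $e^{(\operatorname{Im}I)^2t/2}$.

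In the strip, $G^0$ and $u^0$ are therefore analytic, with $|u^0|\le1$ and $\|G^0\|\le(\lambda-\frac12)^{-1}$ in the supremum norm. Since $\|J\|\le2R$, the series (11) converge uniformly.

(ii) The process $Y_{t/I}$ has drift $-1-b/I$, noise amplitude $I^{-1/2}$ and jump rate $R/I$. Up to firing it converges in probability to $d-t$, and $IT\to d$. So, for bounded continuous $f$,

$$I\,Gf(d)\to\int_0^de^{-s(d-y)}f(y)\,dy,\qquad \|IG\|\le1/s.$$

Dynkin's formula for $e_s(y)=e^{-sy_+}$ gives

$$u-e_s=G\big[(s^2/2+sb)\,e_s+Je_s\big].$$

In particular $u\to e_s$ uniformly. It follows that

$$Ih(a)\to h_\infty(a)=\int_0^de^{-s(d-y)}e^{-s(y-a)_+}\,dy,$$

which has the stated derivative. The same identity gives

$$I\big(u(d)-e^{-sd}\big)\to e^{-sd}\big(s^2d/2+sB(d)\big)+\int[h_\infty(a)-h_\infty(0)]\,\nu(da).$$

By (2), this is (9).

(iii) We have $0\le u_1\le1$ and $|\frac12u_1''-(b+I)u_1'|\le\lambda+2R$ on $y>0$. On an interval of length $1/(1+y)$ starting at $y$, the mean value theorem and Gronwall's inequality give $|u_1'(y)|\le C(1+y)$. Also $E_d[Y_t;\,t<T]\le C(1+t)e^{\beta t}$. Since $\lambda>\beta$, the function $h$ is uniformly Lipschitz.

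The operator $G^0$ maps bounded sets of functions to locally equicontinuous sets, by the same interior estimate. After (11) is inserted into $h$, each term is therefore the integral of a bounded continuous function of the amplitudes against a product of copies of $\nu_1$ and $\nu_2$. This proves weak continuity.

Finally $u_1-u_2=G_2(J_1-J_2)u_1$, and (2) gives (10). ∎

## Results

### What one interval distribution determines

**Theorem 1.** *Assume (H1) and (H2). Let two models with the same distance $v_{th}-v_{re}$ have the same ISI law.*

*(a) They have the same $\sigma$, and their weight measures have atoms at the same amplitudes. This holds even if their functions $F$ differ.*

*(b) If the neuron is the same, then $\mu$, the total rate and the singular part of the weight measure also coincide.*

*(c) If the neuron is the same and one weight measure is either purely inhibitory or singular with respect to Lebesgue measure, then the two inputs are identical.*

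Part (c) covers a neuron with finitely many excitatory and inhibitory synapses, each of fixed weight. One ISI law then gives every weight that occurs and the rate at which it arrives. The competing input need not be assumed discrete or inhibitory.

*Proof.* By Corollary 4 the two models have the same $U(d)$. By (4),

$$U(d)=e^{B(d)}\delta_d+S(PH)(d),$$

and the second term has a density. The position of the only atom gives $d$, and hence $\sigma$. Its mass gives

$$B(d)=\sigma^{-2}\int_{v_{re}}^{v_{th}}(F+\mu)\,dv,$$

and hence $\mu$ if the neuron is known. Differentiating the density recovers the measure

$$PH(d)=P(J-q/2)U^0(d)+S\big[P(J-q/2)PH\big](d).$$

The last term is absolutely continuous. For the first, write

$$P\tau_aU^0(d)=\int_0^\infty e^{B(d)-B(y)+B((y-a)_+)}\big(\delta_{|d-y|+(y-a)_+}-\delta_{d+y+(y-a)_+}\big)\,dy.$$

The positions of the point masses are piecewise linear in $y$. Their slopes are nonzero, except that the first stays at $d-a$ for $a_+<y<d$. So this measure is $w(a)\delta_{d-a}$ plus an absolutely continuous part. The term $P(R+q/2)U^0(d)$ is treated in the same way, with $a=0$.

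If $\nu^{s}$ denotes the singular part of $\nu$, the singular part of $PH(d)$ is therefore

$$\int w(a)\,\delta_{d-a}\,\nu^{s}(da)-e^{B(d)}\Big(Rd+\frac12\int_0^dq\Big)\delta_d. \tag{12}$$

Since $w>0$ and $\nu(\{0\})=0$, the atoms of (12) away from $d$ locate those of $\nu$. This proves (a). For a known neuron, $w$ and $q$ are now known, so (12) gives $\nu^s$ and $R$. This proves (b).

If $\nu_1$ is singular, then $\nu_2^s=\nu_1$. Equality of the total rates forces $\nu_2=\nu_1$.

Suppose instead that $\nu_1$ is inhibitory. Lemmas 2 and 5 give $u_1(d)\le Ce^{-d\sqrt{2\lambda}}$. If $\nu_2$ had an excitatory part, a fixed number $m$ of excitatory PSPs arriving in a short time would cause firing. We would then have $P(T_2\le t)\ge ct^m$ for small $t$, and so $u_2(d)\ge c'\lambda^{-m}$ for large $\lambda$. This contradicts $u_1(d)=u_2(d)$. Hence $\nu_2$ is inhibitory as well. Applying (8) with $D=0$ for every $A$ gives $\nu_1=\nu_2$. ∎

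### Arbitrary excitatory and inhibitory distributions

When weights of both signs have densities, equation (7) is no longer of Volterra type. It is still an invertible term plus a compact one. We remove its possible null vectors by varying the injected current.

Let $I_1,I_2,\dots$ be any bounded sequence of distinct known currents added to $\mu$. They may all lie in an arbitrarily narrow range. For $R,A>0$ and $0\le A'<v_{th}-v_{re}$, let $\mathcal C$ be the class of all weight measures of mass at most $R$ supported in $[-A,A']$.

**Theorem 2.** *Assume (H1) and (H2).*

*(a) Given only $v_{th}-v_{re}$, the ISI laws at all the currents $I_j$ determine $\nu$. No knowledge of $F$, $\mu$ or $\sigma$ is needed.*

*(b) Fix the neuron, $\mu$, $\sigma$, the class $\mathcal C$ and the sequence of currents. There are $N<\infty$ and $C$ such that, for all $\nu_1,\nu_2\in\mathcal C$,*

$$\rho(\nu_1,\nu_2)\le\frac{C}{\log(e/\delta)}, \tag{13}$$

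*where $\delta$ is the largest Kolmogorov distance between their ISI laws at $I_1,\dots,I_N$. In particular, these $N$ laws determine $\nu\in\mathcal C$. If $A'=0$, one can take $N=1$.*

*Proof.* (a) Take two models with the same laws at all $I_j$. As in Theorem 1, the law at $I_1$ gives them the same $\sigma$, $d$ and $B(d)$. By Lemma 6(i) and the identity theorem, $u_1(d)=u_2(d)$ for every real $I$ and every $\lambda$ above a bound independent of $I$. Formula (9) then gives

$$\int_{-\infty}^d(d-a_+)\,e^{sa}\,\bar\eta(a)\,da=0\qquad\text{for all }s>0.$$

Uniqueness of the Laplace transform gives $\bar\eta=0$.

(b) For $A'=0$, combine (6) and (8). In general, let $D$ be the density of Corollary 4 at the current $I_1$, and let $\delta_j$ be the Kolmogorov distance at $I_j$. By (6), it suffices to find $N$ such that

$$\|\bar\eta\|_{L^1}\le N\Big(\|D\|_{L^1(0,\,d+A)}+\max_{j\le N}\delta_j\Big)\quad\text{for all }\nu_1,\nu_2\in\mathcal C. \tag{14}$$

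Suppose that for each $N$ some pair $\nu_1^N,\nu_2^N$ violates (14). Put $\xi_N=\bar\eta_N/\|\bar\eta_N\|_{L^1}$. By (7), for almost every $a\in[-A,A']$,

$$\xi_N(a)=\frac{D_N(d-a)}{w(a)\,\|\bar\eta_N\|_{L^1}}-\frac1{w(a)}\int k_N(d-a,a')\,\xi_N(a')\,da'.$$

On this interval $w$ is Lipschitz and bounded away from zero. The first term tends to zero in $L^1$. The second is bounded in supremum norm and in total variation, by Lemma 5.

By Helly's theorem, a subsequence of $\xi_N$ converges in $L^1$ to a function $\xi$ of bounded variation with $\|\xi\|_{L^1}=1$. Along a further subsequence, $\nu_1^N$ and $\nu_2^N$ converge weakly. Any limiting mass at zero has no effect on the dynamics.

Let $h_N$ and $h$ be the functions of Lemma 6 for the $N$-th pair and for the limiting pair. Fix $j$ and $\lambda>2R+\beta+1$. At the current $I_j$, equation (10) and the failure of (14) give

$$\Big|\int h_N'\,\xi_N\Big|\le1/N\qquad\text{for }N\ge j.$$

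The functions $h_N$ are uniformly Lipschitz and converge pointwise to $h$. Hence $h_N'\to h'$ weak-$*$ in $L^\infty$, and $\int h'\xi=0$.

Extend $\xi$ by zero and integrate by parts. We obtain $\int h\,d\xi=0$ at every $I_j$, where $d\xi$ is a finite measure. By Lemma 6(i) this integral is analytic in $I$, so it vanishes for all real $I$. Set $\lambda=sI$, multiply by $I$ and let $I\to\infty$. Lemma 6(ii) gives $\int h_\infty\,d\xi=0$, that is,

$$\int(d-a_+)\,e^{sa}\,\xi(a)\,da=0\qquad\text{for all }s>0.$$

Thus $\xi=0$, which contradicts $\|\xi\|_{L^1}=1$. ∎

### The number of spikes required

**Theorem 3.** *In the setting of Theorem 2(b), with the neuron, $\mu$ and $\sigma$ known, observe $n\ge2$ independent ISIs at each of $I_1,\dots,I_N$. There is an estimator $\hat\nu$ with*

$$\sup_{\nu\in\mathcal C}E\,\rho(\hat\nu,\nu)\le\frac C{\log n}.$$

*For the LIF neuron and any fixed finite set of currents, there is $c>0$ such that every estimator satisfies*

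$$\sup_{\nu\in\mathcal C}E\,\rho(\hat\nu,\nu)\ge\frac c{\log n}.$$

*The lower bound already holds for purely inhibitory inputs of known rate.*

*Proof of the upper bound.* Choose $\hat\nu\in\mathcal C$ to minimize, within $1/n$, the largest Kolmogorov distance between its $N$ ISI laws and the empirical ones. The ISI distribution functions are continuous, so this choice can be made measurably from a countable dense family.

By the Dvoretzky–Kiefer–Wolfowitz inequality, all the empirical laws are within $n^{-1/4}$ of the true ones with probability at least $1-2Ne^{-2\sqrt n}$. On that event, (13) applies with $\delta\le2n^{-1/4}+1/n$. Since $\rho$ is bounded on $\mathcal C$, the bound follows.

*Proof of the lower bound.* We use reflection coupling [17] and the two-point method with matched moments (see [18,19]). All inputs in this proof are inhibitory with rate $R$.

*Step 1: the firing law is analytic in the starting point.* Let $\psi$ be measurable with $|\psi|\le1$, and put $f(t,y)=E_y\psi(t+T)$ for $t\ge0$, $y>0$. The strong Markov property gives the mean value property

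$$f(t,y)=E_yf(t+\zeta,Y_\zeta)$$

for every bounded stopping time $\zeta$ up to which $Y$ stays positive.

For the LIF neuron $b(y)=b(0)+y/\tau$. Adding a multiple of $e^{-t/\tau}$ to a trajectory therefore gives another trajectory. Hence the operator

$$\Delta_\varepsilon f(t,y)=f(t,y+\varepsilon e^{-t/\tau})-f(t,y),\qquad\varepsilon>0,$$

preserves the mean value property.

Fix $k\ge1$. Put $r=A/(4k)$ and $y_i=A/4+ir$ for $0\le i\le k$. For $\varepsilon\le r$, let $M_i$ be the supremum of $|\Delta_\varepsilon^if|$ over $t\ge0$ and $y\ge y_i$. We claim that

$$M_{i+1}\le C\,(\varepsilon/r)\,M_i. \tag{15}$$

Start $Y$ at $y\ge y_{i+1}$ and $Y'$ at $y+\varepsilon e^{-t/\tau}$. Give them the same PSPs. Drive them by $W$ and $-W$ until they meet, and by the same noise afterwards. Before they meet, $0<Y'-Y\le\varepsilon-2W$.

Put $c_1=1/(4\max_{[0,A]}|b|)$. Let $\zeta$ be the smaller of $c_1r$ and the exit time of $W$ from $(-r/2,\varepsilon/2)$. Until $\zeta$, the jump-free trajectory started at $y_{i+1}$ and driven by $W$ stays within $3r/4$ of its starting point. Both $Y$ and $Y'$ lie above it, and hence above $y_i$.

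They have met by time $\zeta$ unless $W$ exits at $-r/2$ or its exit time exceeds $c_1r$. The mean exit time is $\varepsilon r/4$. These events therefore have total probability at most $\varepsilon/r+\varepsilon/(4c_1)\le C\varepsilon/r$. The mean value property for $\Delta_\varepsilon^if$ now gives (15).

Iterating, $|\Delta^k_\varepsilon f(0,y)|\le(C_1k\varepsilon)^k$ for $y\ge A/2$. At $t=0$ these are ordinary finite differences. Letting $\varepsilon\to0$ shows that $f(0,\cdot)$ is smooth on $[A/2,\infty)$, with $k$-th derivative at most $(C_1k)^k$. Replacing $\psi$ by $\psi(t+\cdot)$ gives the same bound at every $t$. The constant $C_1$ is independent of $\psi$ and of the amplitude distribution, and can be taken common to all the currents.

Put $\ell=\min(A/2,\,e^{-2}/C_1)$. By Taylor's formula, on every interval of length $\ell$ in $[A/2,\infty)$ the function $f(t,\cdot)$ is within $e^{-k}$ of a polynomial of degree less than $k$.

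*Step 2: two inputs with nearly the same ISI laws.* Let $A_\pm$ be the law of

$$a=-\frac A2-\frac\ell2(1+\cos\vartheta),$$

where $\vartheta\in(0,\pi)$ has density $(1\pm\cos k\vartheta)/\pi$. Put $\nu_\pm=RA_\pm\in\mathcal C$. The two distributions have the same moments of order less than $k$, and

$$\rho(\nu_+,\nu_-)=\frac{R\ell}{\pi k}\int_0^\pi|\sin k\vartheta|\,\sin\vartheta\,d\vartheta\ge\frac{R\ell}{\pi k}.$$

Change the law of the amplitudes from $A_+$ to $A_-$ one pulse at a time, in order of arrival. Let $f$ be computed under $\nu_+$. The $j$-th change alters $E\psi(T)$ by

$$E^-\Big[\mathbf 1_{t_j<T}\int f(t_j,Y_{t_j-}-a)\,(A_--A_+)(da)\Big].$$

By Step 1 and the equality of moments, its absolute value is at most $2e^{-k}P^-(t_j<T)$. Summing over $j$ gives

$$|E^+\psi(T)-E^-\psi(T)|\le2e^{-k}R\,E^-T.$$

The mean $E^-T$ is at most the mean ISI obtained when every amplitude equals $-A$. That mean is finite. Indeed, the linear drift returns $Y$ to a bounded interval in finite mean time, and from there the probability of firing in unit time is bounded below.

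The laws of the whole sample under $\nu_+$ and $\nu_-$ are therefore at total variation distance at most $Cne^{-k}$. This is at most $1/2$ for some $k\le C'\log n$. By Le Cam's two-point inequality, every estimator then has risk at least $\rho(\nu_+,\nu_-)/4$ under one of the two inputs. ∎

### Leaky neurons without white noise

We finally set $\sigma=0$ and $F(v)+\mu=-(v-\mu_0)/\tau$. This is the model of [6]. Parts (a) and (b) below invert its two exactly solvable regimes. All rates are finite, and no moment condition is imposed on the inhibitory amplitudes.

**Theorem 4.** *Let $\tau$, $v_{th}$ and $v_{re}$ be known.*

*(a) Among purely inhibitory inputs with $\mu_0>v_{th}$, one ISI law determines $\mu_0$ and $R_iA_i$.*

*(b) Consider inputs with $\mu_0<v_{th}$, arbitrary inhibition, and exponentially distributed excitatory amplitudes of known mean $a_e$ arriving at a rate $R_e>0$. Among these, one ISI law determines $\mu_0$, $R_e$ and $R_iA_i$.*

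*(c) A finite weight measure on $(-\infty,v_{th}-v_{re})\setminus\{0\}$ is determined by the ISI laws at any set of known values of $\mu_0$ with an accumulation point in $(v_{th},\infty)$.*

*Proof.* Take $\tau=1$, $v_{th}=0$ and $v_{re}=-d$. For (a) and (b), define

$$\phi(s)=R_i\int(1-e^{sa})\,A_i(da),\qquad g(s)=(1-a_es)^{R_e}\exp\Big(-\mu_0s+\int_1^s\frac{\phi(s')}{s'}\,ds'\Big).$$

The first factor of $g$ is omitted in (a). When the generating function $Z_0$ of [6] exists, $g$ is proportional to $1/Z_0$.

Without the threshold, $e^tv_t=v_0+\mu_0(e^t-1)+\sum_{t_k\le t}a_ke^{t_k}$ has independent increments. By Campbell's formula,

$$M_t=g(se^t)\exp(se^tv_t)$$

is a martingale, as long as $a_ese^t<1$ in case (b). This martingale is classical [20].

(a) There is no overshoot, and $g(s)\to0$ as $s\to\infty$. Optional stopping gives

$$e^{-sd}g(s)=E[\,g(se^T);\,T<\infty\,]. \tag{16}$$

The shortest ISI is $t_0=\log(1+d/\mu_0)$, and it has probability $e^{-R_it_0}$. Two inputs with the same ISI law therefore share $\mu_0$ and $R_i$.

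Put $\chi(x)=g_1(e^x)/g_2(e^x)$. The derivative $(\log\chi)'=\phi_1(e^x)-\phi_2(e^x)$ is bounded by $R_i$ and tends to zero as $x\to\infty$. With $s=e^x$, equation (16) for the two inputs gives

$$\chi(x)=\int\chi(x+t)\,Q_x(dt),\qquad Q_x(dt)=e^{sd}\,\frac{g_2(se^t)}{g_2(s)}\,P(T\in dt), \tag{17}$$

where $Q_x$ is a probability measure on $[t_0,\infty)$.

The factor multiplying $P(T\in dt)$ is at most $\exp[-s(\mu_0+d)(t-t_0)+R_it]$. Hence, for large $s$,

$$Q_x\big((t_0+y,\infty)\big)\le e^{R_it_0}\,e^{-[s(\mu_0+d)-R_i]\,y}.$$

It follows that

$$\Big|\frac{\chi(x)}{\chi(x+t_0)}-1\Big|\le\int\big(e^{R_i(t-t_0)}-1\big)\,Q_x(dt)=O(e^{-x}).$$

Thus $\log\chi(kt_0)$ converges as $k\to\infty$. Since $(\log\chi)'\to0$, the function $\chi$ has a finite limit at $+\infty$.

Suppose that on some half-line $[x_0,\infty)$ the maximum of $\chi$ exceeded this limit. Equation (17) would then fail at the largest maximizer. The same argument applies to the minimum. So $\chi$ is constant and $\phi_1=\phi_2$. Uniqueness of the Laplace transform proves (a).

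(b) Firing occurs only at an excitatory PSP. The overshoot is exponential with mean $a_e$ and independent of $T$. For $0<s<1/a_e$, stop $M$ at $\min(T,t)$ and let $t\uparrow\log(1/(a_es))$. The contribution of $\{T>t\}$ is at most $g(se^t)$, which tends to zero. By monotone convergence,

$$e^{-sd}g(s)=E\Big[\frac{g(se^T)}{1-a_ese^T};\ a_ese^T<1\Big]. \tag{18}$$

Since $P(T\le t)\sim R_ee^{-d/a_e}\,t$ as $t\to0$, two inputs with the same ISI law share $R_e$. The ratio $\chi$ is then continuous up to $x_*=-\log a_e$.

By (18), each value $\chi(x)$ with $x<x_*$ is an average of the values on $(x,x_*)$. The largest maximizer and the largest minimizer on any interval $[x_0,x_*]$ must therefore equal $x_*$. So $\chi$ is constant.

Hence $\phi_1(s)-\phi_2(s)=(\mu_{0,1}-\mu_{0,2})s$ for $s<1/a_e$, and by analyticity for all $s>0$. The left side is bounded, so both sides vanish.

(c) For $Y=-v$ and $\mu_0>0$, the jump-free quantities in (11) are

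$$u^0(y)=\Big(\frac{\mu_0}{\mu_0+y}\Big)^\lambda,\qquad G^0f(y)=\int_0^y\Big(\frac{\mu_0+y'}{\mu_0+y}\Big)^\lambda\frac{f(y')\,dy'}{\mu_0+y'}.$$

In the sector $|\arg\mu_0|<\pi/3$ we have $|\mu_0+y|^{-1}\le2\operatorname{Re}(\mu_0+y)^{-1}$. Hence $|u^0|\le1$ and $\|G^0\|\le2/\lambda$. By (11), $u(d)$ is analytic in this sector for $\lambda>4R$.

Equality of $u_1(d)$ and $u_2(d)$ on the given set therefore extends to all $\mu_0>0$. The proof of (9) applies with $I=\mu_0$ and $b(y)=y$, and the term $sd/2$ is absent. We conclude as in Theorem 2(a). ∎

## Conclusions

For Poissonian, instantaneous, current-based PSPs, firing times retain the information on synaptic weights that the diffusion approximation discards. Under (H1) and (H2), one ISI law of a known neuron identifies any purely inhibitory or discrete weight measure. Finitely many laws identify any member of a bounded class with weights of both signs. This includes the exponential neuron and general excitatory distributions below the reset-threshold distance, for which [6] left the forward problem open.

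With white noise this information is expensive to extract. For the LIF neuron, accuracy $\varepsilon$ uniformly over such a class requires a number of spikes exponential in $1/\varepsilon$, and such a number suffices. Visibly different weight distributions can thus produce nearly identical firing statistics even where exact coincidence is impossible.

Three questions remain open here. The number $N$ in Theorem 2 comes from a compactness argument and is not explicit, and we do not know whether one law always suffices for densities of both signs. We have not determined the estimation rate without white noise. Conductance-based and temporally filtered synapses are not covered.

## References

1. Song, S., Sjöström, P. J., Reigl, M., Nelson, S. & Chklovskii, D. B. Highly nonrandom features of synaptic connectivity in local cortical circuits. *PLoS Biol.* **3**, e68 (2005).
2. Barbour, B., Brunel, N., Hakim, V. & Nadal, J.-P. What can we learn from synaptic weight distributions? *Trends Neurosci.* **30**, 622–629 (2007).
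3. Stein, R. B. A theoretical analysis of neuronal variability. *Biophys. J.* **5**, 173 (1965).
4. Richardson, M. J. E. & Swarbrick, R. Firing-rate response of a neuron receiving excitatory and inhibitory synaptic shot noise. *Phys. Rev. Lett.* **105**, 178102 (2010).
5. Droste, F. & Lindner, B. Exact analytical results for integrate-and-fire neurons driven by excitatory shot noise. *J. Comput. Neurosci.* **43**, 81 (2017).
6. Olmi, S., Angulo-Garcia, D., Imparato, A. & Torcini, A. Exact firing time statistics of neurons driven by discrete inhibitory noise. *Sci. Rep.* **7**, 1577 (2017).
7. Tuckwell, H. C. & Richter, W. Neuronal interspike time distributions and the estimation of neurophysiological and neuroanatomical parameters. *J. Theor. Biol.* **71**, 167–183 (1978).
8. Ditlevsen, S. & Lansky, P. Estimation of the input parameters in the Ornstein–Uhlenbeck neuronal model. *Phys. Rev. E* **71**, 011907 (2005).
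9. Vilela, R. D. & Lindner, B. Are the input parameters of white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV? *J. Theor. Biol.* **257**, 90–99 (2009).
10. Vidmar, M. Some characterizations for Markov processes at first passage. arXiv:2112.11757 (2021).
11. Bal, G. & Chou, T. On the reconstruction of diffusions from first-exit time distributions. *Inverse Problems* **20**, 1053 (2004).
12. Keidar, T. D., Reuveni, S. & Sokolov, I. M. The inverse mean first-passage time problem. arXiv:2611.03831 (2026).
13. Yurko, V. A. An inverse problem for integro-differential operators. *Math. Notes* **50**, 1188–1197 (1991).
14. Buterin, S. Uniform stability of the inverse spectral problem for a convolution integro-differential operator. *Appl. Math. Comput.* **390**, 125592 (2021).
15. Fourcaud-Trocmé, N., Hansel, D., van Vreeswijk, C. & Brunel, N. How spike generation mechanisms determine the neuronal response to fluctuating inputs. *J. Neurosci.* **23**, 11628–11640 (2003).
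16. Simon, B. A new approach to inverse spectral theory, I. Fundamental formalism. *Ann. Math.* **150**, 1029–1057 (1999).
17. Lindvall, T. & Rogers, L. C. G. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* **14**, 860–872 (1986).
18. Tsybakov, A. B. *Introduction to Nonparametric Estimation* (Springer, 2009).
19. Kong, W. & Valiant, G. Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247 (2017).
20. Hadjiev, D. I. The first passage problem for generalized Ornstein–Uhlenbeck processes with non-positive jumps. In *Séminaire de Probabilités XIX*, 80–90 (Springer, 1985).
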